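\documentclass[10pt]{article}
\usepackage[margin=1.2in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vC}{\mathbf{C}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vT}{\mathbf{T}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
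\newcommand{\EE}{\mathbb{E}}
\newcommand{\prox}{\mathbf{prox}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Min}{minimize}
\newcommand{\st}{\mathrm{subject~to}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Self Equivalence of ADMM up to One Step\\ for All Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADM or ADMM) can update its two primal variables in either order. Yan and Yin found a map that turns one order into the other when one objective function is quadratic. In many applications neither function is quadratic. How far apart can the two algorithms then drift? Can one of them be much slower?

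We remove the quadratic assumption. For arbitrary convex functions, the same map takes the iterates of one order to those of the other, on the primal or on the dual problem, with an error of at most $\sqrt2\,\delta$ times the length of the first step. The bound does not grow with the number of iterations. The number $\delta\in[0,1]$ vanishes exactly in the quadratic case, and for every $\delta$ the bound is sharp up to the factor $\sqrt2$. It follows that, on each fixed problem, the worst-case errors of the two orders have the same polynomial rate with the same leading constant, and that linear rates close to one agree to first order. Examples show that exact equivalence fails in general.
\end{abstract}

\section{Introduction}
Many models in imaging, statistics, and machine learning can be written as
\begin{align}\tag{P1}\label{P1}
\left\{\begin{array}{ll}\Min\limits_{\vx,\vy} & f(\vx)+g(\vy)\\
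\st & \vA\vx+\vB\vy=\vb,\end{array}\right.
\end{align}
with convex functions $f$ and $g$ that are easy to handle separately. The alternating direction method of multipliers (ADM) \cite{GM,GlM} minimizes the augmented Lagrangian over one variable, then over the other, and then updates a multiplier $\vz$. The problem does not say which variable should go first, so there are two algorithms.

\begin{algorithm}[H]
\caption{ADM on \eqref{P1}, with $\vy$ first}\label{alg1}
\begin{algorithmic}
\STATE initialize $\vx_1^0$, $\vz_1^0$, $\lambda>0$
\FOR{$k=0,1,\dots$}
\STATE $\vy_1^{k+1}\in\argmin_\vy\ g(\vy)+(2\lambda)^{-1}\|\vA\vx_1^k+\vB\vy-\vb+\lambda\vz_1^k\|^2$
\STATE $\vx_1^{k+1}\in\argmin_\vx\ f(\vx)+(2\lambda)^{-1}\|\vA\vx+\vB\vy_1^{k+1}-\vb+\lambda\vz_1^k\|^2$
\STATE $\vz_1^{k+1}=\vz_1^k+\lambda^{-1}(\vA\vx_1^{k+1}+\vB\vy_1^{k+1}-\vb)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
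\caption{ADM on \eqref{P1}, with $\vx$ first}\label{alg2}
\begin{algorithmic}
\STATE initialize $\vy_2^0$, $\vz_2^0$, $\lambda>0$
\FOR{$k=0,1,\dots$}
\STATE $\vx_2^{k+1}\in\argmin_\vx\ f(\vx)+(2\lambda)^{-1}\|\vA\vx+\vB\vy_2^{k}-\vb+\lambda\vz_2^k\|^2$
\STATE $\vy_2^{k+1}\in\argmin_\vy\ g(\vy)+(2\lambda)^{-1}\|\vA\vx_2^{k+1}+\vB\vy-\vb+\lambda\vz_2^k\|^2$
\STATE $\vz_2^{k+1}=\vz_2^k+\lambda^{-1}(\vA\vx_2^{k+1}+\vB\vy_2^{k+1}-\vb)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To compare them, define their residuals and an intermediate multiplier by
\begin{gather*}
r_1(k):=\|\vA\vx_1^{k}+\vB\vy_1^{k+1}-\vb\|,\qquad r_2(k):=\|\vA\vx_2^{k+1}+\vB\vy_2^{k}-\vb\|,\\
\vz_2^{k+1/2}:=\vz_2^k+\lambda^{-1}(\vA\vx_2^{k+1}+\vB\vy_2^k-\vb).
\end{gather*}
The residuals are the step lengths of the underlying fixed-point iterations (Lemma~\ref{lem:state}).

\subsection{ADM works in two different orders}
Gabay \cite{Gabay} identified ADM with Douglas--Rachford splitting (DRS) \cite{LM} on the dual problem, and Eckstein \cite{Eckstein} showed that DRS is self-dual. Yan and Yin \cite{YY} gave explicit maps between ADM on the primal, dual, and saddle-point formulations. Such identities are surveyed in \cite{MZ}, and the correspondence between ADM and DRS has recently been extended beyond monotone operators \cite{CDL}.

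The primal-dual maps preserve the order of the updates. For a change of order, the basic result is \cite[Theorem 3]{YY}: if $g$ is quadratic, possibly with an affine constraint, then suitably initialized runs satisfy
\begin{align}\label{YYmap}
\vA\vx_1^k=\vA\vx_2^{k+1},\qquad \vz_1^k=\vz_2^{k+1/2}\qquad\text{for all }k\ge0.
\end{align}
Bauschke and Moursi \cite{BM} proved the corresponding identity for DRS when one of the two monotone operators is an affine relation. Without that assumption, they showed that the two fixed-point sets are isometric and that the identity between the iterates can fail. Nguyen, Suh, Jiang, and Ma \cite{NSJM} proved that both orders of DRS have the same worst-case ergodic rate. Their worst case is taken over all convex problems, so it allows one order to be far slower than the other on a given problem. We know of no earlier result that bounds the discrepancy between the two orders by a single residual, uniformly in $k$, when neither function is quadratic.

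\subsection{Contributions}
We show that \eqref{YYmap} holds for all convex problems up to the length of one step. With the initialization of \cite{YY}, Theorem~\ref{thm:main} gives
\begin{gather*}
\sup_{k\ge0}\Big(\|\vA\vx_1^k-\vA\vx_2^{k+1}\|^2+\lambda^2\|\vz_1^k-\vz_2^{k+1/2}\|^2\Big)\le2\delta^2\,r_2(0)^2,\\
\sum_{k=0}^\infty\big(r_1(k)-r_2(k)\big)^2\le9\,r_2(0)^2 .
\end{gather*}
Here $\delta\le1$ always, and $\delta=0$ in the quadratic case, so the first inequality contains \eqref{YYmap}. Neither smoothness nor the existence of a solution is needed. Adding up the errors made by \eqref{YYmap} in the individual iterations would only give the bound $\sum_{j<k}r_2(j)$, the length of the whole path. The theorem replaces this sum by a multiple of its first term.

This uniformity lets us compare the speeds of the two orders on one fixed problem with a saddle point. Measure the error by the distance to the fixed-point set or by the residual, in the worst case over a ball of starting points. Then the following hold, also with the two orders exchanged.
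\begin{enumerate}
\item If one order reaches accuracy $\epsilon$ in $N$ iterations, the other reaches accuracy $\epsilon+\eta$ in $N+N_0$ iterations, where $N_0$ depends only on $\eta$ and the radius of the ball.
\item If the error of one order is asymptotic to $c\,k^{-a}(\log k)^{a'}$, so is the error of the other, with the same $a$, $a'$, and $c$.
\item If one order reduces the distance by the factor $e^{-1/\tau}$ at each iteration, the other converges at the linear rate $e^{-(1-O(\tau^{-1/2}))/\tau}$ as $\tau\to\infty$.
\end{enumerate}

Some loss is unavoidable. For every $\delta$ there is a problem on which the error in \eqref{YYmap} equals $\delta\,r_2(0)$, and there is a problem on which only one of the orders always terminates finitely. We do not determine the best constant, which lies between $1$ and $\sqrt2$, and we do not claim that the term $O(\tau^{-1/2})$ is optimal.

The proof shows that an exponentially weighted average of one run is an inexact run of the other algorithm, with tolerances whose sum telescopes. It uses two known ideas. The first is the transportation formula of Burachik, Sagastiz\'abal, and Svaiter \cite{BSS} for averages of points on the graph of a monotone operator, which was applied to ergodic rates of ADM in \cite{MS}. The second is that the resulting tolerances add to \emph{squared} distances, as in \cite{SS}. Weighting inequalities over past iterates is also reminiscent of the Zames--Falb multipliers used in \cite{LRP}.

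\subsection{Organization}
Section~\ref{sec:notation} fixes the setting and defines $\delta$. Section~\ref{sec:fixed} rewrites both algorithms as fixed-point iterations. Section~\ref{sec:main} contains the main theorem, its primal-dual form, and the examples. Convergence rates are compared in section~\ref{sec:rates}. Section~\ref{sec:rprs} treats relaxed Peaceman--Rachford splitting (RPRS), and section~\ref{sec:app} applies the main theorem to robust principal component analysis.

\section{Notation, definitions, and assumptions}\label{sec:notation}
The spaces $\cH_1$, $\cH_2$, $\cG$ are real Hilbert spaces, $\vA:\cH_1\to\cG$ and $\vB:\cH_2\to\cG$ are bounded and linear, and $\vb\in\cG$. Both algorithms use the same $\lambda>0$. We write $\prox_h(\vw):=\argmin_\vu h(\vu)+\frac12\|\vu-\vw\|^2$. A mapping is nonexpansive if it is $1$-Lipschitz. Following \cite{YY}, let
\[
F(\vs):=\inf\{f(\vx):\vA\vx=\vs\},\qquad G(\vt):=\inf\{g(\vy):\vB\vy-\vb=\vt\}.
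\]
\begin{assumption}
The functions $f,g,F,G$ are proper, closed, and convex, and the two infima are attained whenever they are finite.
\end{assumption}
This assumption is in force throughout. It makes all subproblems solvable, and it makes
\begin{align}\label{PQ}
\vP:=\vI-2\prox_{\lambda F},\qquad \vQ:=\vI-2\prox_{\lambda G}
\end{align}
nonexpansive mappings of $\cG$. For standard facts about such mappings, see \cite{BC}.

Let $\pi$ be a finitely supported probability measure on $\cG$, and let $\vu$ have distribution $\pi$. We write $\EE_\pi$ for the mean and $\Var_\pi(\vu):=\EE_\pi\|\vu-\EE_\pi\vu\|^2$. Given any nonexpansive $\vQ$, put
\[
\varepsilon(\pi):=\Var_\pi(\vu)-\Var_\pi(\vQ\vu).
\]
A variance is half the mean squared distance between two independent copies, so $\varepsilon(\pi)\ge0$.

\begin{definition}
The \emph{nonlinearity} $\delta(\vQ)$ of a nonexpansive mapping $\vQ:\cG\to\cG$ is the smallest $\delta\ge0$ such that
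\begin{align}\label{delta}
\|\EE_\pi\vQ\vu-\vQ\vv\|^2\le\|\EE_\pi\vu-\vv\|^2+\delta^2\varepsilon(\pi)
\end{align}
for all such $\pi$ and all $\vv\in\cG$. We write $\delta(G):=\delta(\vI-2\prox_{\lambda G})$.
\end{definition}

Inequality \eqref{delta} with $\delta=1$ is the transportation formula of \cite{BSS}, written for nonexpansive mappings. It is included in Part 1 below.

\begin{proposition}\label{prop:delta}
\begin{enumerate}
\item If $\vQ$ is $\ell$-Lipschitz with $\ell\le1$, then $\delta(\vQ)\le\ell$. In particular, $\delta(G)\le1$.
\item $\delta(\vQ)=0$ if and only if $\vQ$ is affine.
\item $\delta(G)$ does not depend on $\lambda$. If $G=G_0+G_1$, where $G_0$ is proper, closed, and convex with an affine proximal mapping, and $G_1$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then
\[
\delta(G)\le\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
\]
\end{enumerate}
\end{proposition}

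\begin{proof}
\emph{Part 1.} Taking means in $\|\vQ\vu-\vQ\vv\|^2\le\ell^2\|\vu-\vv\|^2$ gives
\[
\|\EE_\pi\vQ\vu-\vQ\vv\|^2\le\ell^2\|\EE_\pi\vu-\vv\|^2+\ell^2\Var_\pi(\vu)-\Var_\pi(\vQ\vu)\le\|\EE_\pi\vu-\vv\|^2+\ell^2\varepsilon(\pi).
\]

\emph{Part 2.} If $\delta(\vQ)=0$, the choice $\vv=\EE_\pi\vu$ shows that $\vQ$ preserves convex combinations, so it is affine. If $\vQ$ is affine, then \eqref{delta} with $\delta=0$ is its nonexpansiveness.

\emph{Part 3.} Every $\vu$ is uniquely of the form $\vt+\lambda\vxi$ with $\vxi\in\partial G(\vt)$, and then $\vQ\vu=\lambda\vxi-\vt$. Write $\vv=\vt'+\lambda\vxi'$ in the same way. The identity $\|\vt+\lambda\vxi\|^2-\|\lambda\vxi-\vt\|^2=4\lambda\langle\vt,\vxi\rangle$, valid for all vectors, turns \eqref{delta} into
\[
\langle\EE\vt-\vt',\EE\vxi-\vxi'\rangle+\delta^2\,\EE\langle\vt-\EE\vt,\vxi-\EE\vxi\rangle\ge0.
\]
This is a condition on the graph of $\partial G$ that does not involve $\lambda$. It is linear in $(\vxi,\vxi')$, and $\partial G=\partial G_0+\nabla G_1$. Hence $\delta(G)\le\max\{\delta(G_0),\delta(G_1)\}=\delta(G_1)$.

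The difference $(\Delta\vt,\Delta\vxi)$ of two points on the graph of $\nabla G_1$ satisfies the standard inequality
\[
(\mu+L)\langle\Delta\vt,\Delta\vxi\rangle\ge\mu L\|\Delta\vt\|^2+\|\Delta\vxi\|^2,
\]
which is the Baillon--Haddad theorem \cite{BC} for $G_1-\frac\mu2\|\cdot\|^2$. For $\lambda=(\mu L)^{-1/2}$ it rearranges to
\[
(\sqrt L+\sqrt\mu)^2\|\lambda\Delta\vxi-\Delta\vt\|^2\le(\sqrt L-\sqrt\mu)^2\|\Delta\vt+\lambda\Delta\vxi\|^2.
\]
Part 1, applied to $\vI-2\prox_{\lambda G_1}$, completes the proof.
\end{proof}

By Part 2, $\delta(G)=0$ means that $\prox_{\lambda G}$ is affine. This is precisely the hypothesis of \cite[Theorem 3]{YY}, which we call the quadratic case.

\section{Equivalent fixed-point iterations}\label{sec:fixed}
We recall the classical reduction of ADM to DRS \cite{Gabay,Eckstein} in the form that we need. Call a pair $(\vx,\vz)$ \emph{admissible} for Algorithm~\ref{alg1} if $-\vz\in\partial F(\vA\vx)$. Call $(\vy,\vz)$ \emph{admissible} for Algorithm~\ref{alg2} if $-\vz\in\partial G(\vB\vy-\vb)$. By the optimality condition of the second subproblem, every iterate with $k\ge1$ is admissible, whatever the initialization. Define the states and operators
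\begin{align*}
\vw_1^k&:=\vA\vx_1^k-\lambda\vz_1^k, & \vT_1&:=\tfrac12(\vI+\vQ\vP),\\
\vw_2^k&:=\vB\vy_2^k-\vb-\lambda\vz_2^k, & \vT_2&:=\tfrac12(\vI+\vP\vQ).
\end{align*}
For either algorithm, every point of $\cG$ is the state of an admissible pair.

\begin{lemma}\label{lem:state}
With admissible initializations, $\vw_i^{k+1}=\vT_i\vw_i^k$ and $r_i(k)=\|\vw_i^{k+1}-\vw_i^k\|$ for $i=1,2$ and $k\ge0$. In particular, $r_i(k)$ is nonincreasing in $k$. Moreover,
\begin{gather}
\vQ\vw_2^k=\vA\vx_2^{k+1}-\lambda\vz_2^{k+1/2},\qquad -\vz_2^{k+1/2}\in\partial F(\vA\vx_2^{k+1}),\label{half}\\
\vB\vy_2^k-\vb=\prox_{\lambda G}(\vw_2^k),\qquad \vB\vy_1^{k+1}-\vb=\prox_{\lambda G}(\vP\vw_1^k).\label{yform}
\end{gather}
\end{lemma}

\begin{proof}
Let $\vs^k=\vA\vx_2^k$ and $\vt^k=\vB\vy_2^k-\vb$. Admissibility says that $\vt^k=\prox_{\lambda G}(\vw_2^k)$, so $\vQ\vw_2^k=-\vt^k-\lambda\vz_2^k$. The $\vx$-subproblem therefore gives $\vs^{k+1}=\prox_{\lambda F}(\vQ\vw_2^k)$. Together with the definition of $\vz_2^{k+1/2}$, this yields \eqref{half}. It also yields
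\[
\vT_2\vw_2^k=\tfrac12\big(\vw_2^k+\vQ\vw_2^k-2\vs^{k+1}\big)=-\lambda\vz_2^k-\vs^{k+1}=\vt^{k+1}-\lambda\vz_2^{k+1}=\vw_2^{k+1},
\]
and thus $\vw_2^{k+1}-\vw_2^k=-\vs^{k+1}-\vt^k$. The residuals are nonincreasing because $\vT_2$ is nonexpansive. Exchanging the two blocks gives the statements about Algorithm~\ref{alg1}, including the second formula in \eqref{yform}.
\end{proof}

\section{Equivalence of ADM for different orders}\label{sec:main}
By \eqref{half}, the map \eqref{YYmap} reads $\vw_1^k=\vQ\vw_2^k$. We impose it at $k=0$ and estimate how well it holds afterwards.

\begin{theorem}[Equivalence of Algorithms \ref{alg1} and \ref{alg2} up to one step]\label{thm:main}
Let $-\vz_2^0\in\partial G(\vB\vy_2^0-\vb)$, and start Algorithm~\ref{alg1} from $\vx_1^0=\vx_2^1$ and $\vz_1^0=\vz_2^{1/2}$. Put $r:=\|\vA\vx_2^1+\vB\vy_2^0-\vb\|$ and $\delta:=\delta(G)\in[0,1]$.
\begin{enumerate}
\item For every $k\ge0$,
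\begin{gather}
\|\vA\vx_1^k-\vA\vx_2^{k+1}\|^2+\lambda^2\|\vz_1^k-\vz_2^{k+1/2}\|^2\le\|\vw_1^k-\vQ\vw_2^k\|^2\le2\delta^2r^2,\label{main1}\\
\|\vB\vy_1^{k+1}-(2\vB\vy_2^{k+1}-\vB\vy_2^k)\|\le(1+\sqrt2)\,\delta r.\label{main2}
\end{gather}
\item The residuals satisfy
\begin{align}\label{main3}
\sum_{k=0}^\infty\big(r_1(k)-r_2(k)\big)^2\le9r^2.
\end{align}
\end{enumerate}
The same statements hold with the two blocks and the two algorithms exchanged, and with $\delta=\delta(F)$.
\end{theorem}

The proof rests on the following lemma. ADM corresponds to $\alpha=\frac12$; other values are used in section~\ref{sec:rprs}. We denote the unit point mass at $\vu$ by $[\vu]$.

\begin{lemma}\label{lem:key}
Let $\vP,\vQ:\cG\to\cG$ be any nonexpansive mappings, $\delta=\delta(\vQ)$, and $\alpha\in(0,1]$. Suppose that $\vw_1^0=\vQ\vw_2^0$ and $\vw_i^{k+1}=\vw_i^k+\alpha\vq_i^k$, where
\[
\vq_1^k:=\vQ\vP\vw_1^k-\vw_1^k,\qquad \vq_2^k:=\vP\vQ\vw_2^k-\vw_2^k.
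\]
Define $\pi_0:=[\vw_2^0]$ and $\pi_{k+1}:=(1-\alpha)\pi_k+\alpha[\vP\vw_1^k]$, and set
\[
\bar\vu^k:=\EE_{\pi_k}\vu,\qquad\varepsilon_k:=\varepsilon(\pi_k),\qquad\vp^k:=\vP\vw_1^k-\bar\vu^k .
\]
Then, for every $k\ge0$,
\begin{align}
\varepsilon_k+\alpha\sum_{j<k}\varepsilon_j&\le(1-\alpha)\|\vq_2^0\|^2,\label{key1}\\
\|\vw_1^k-\vQ\vw_2^k\|^2+\alpha(1-\alpha)\sum_{j<k}\|\vp^j-\vq_2^j\|^2&\le(1-\alpha)\,\delta^2\|\vq_2^0\|^2.\label{key2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the averages nearly lie on the graph of $\vQ$.} The sequences $\EE_{\pi_k}\vQ\vu$ and $\vw_1^k$ both start at $\vQ\vw_2^0$. Each is updated by multiplying by $1-\alpha$ and adding $\alpha\vQ\vP\vw_1^k$. Hence $\EE_{\pi_k}\vQ\vu=\vw_1^k$, and \eqref{delta} gives
\begin{align}\label{enl}
\|\vw_1^k-\vQ\vv\|^2\le\|\bar\vu^k-\vv\|^2+\delta^2\varepsilon_k\qquad\text{for all }\vv\in\cG.
\end{align}

\emph{Step 2: the tolerances $\varepsilon_k$ telescope.} The formula for the variance of a mixture gives
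\begin{align*}
\Var_{\pi_{k+1}}(\vu)&=(1-\alpha)\Var_{\pi_k}(\vu)+\alpha(1-\alpha)\|\vp^k\|^2,\\
\Var_{\pi_{k+1}}(\vQ\vu)&=(1-\alpha)\Var_{\pi_k}(\vQ\vu)+\alpha(1-\alpha)\|\vq_1^k\|^2.
\end{align*}
Subtracting, we get
\begin{align}\label{epsrec}
\varepsilon_{k+1}-\varepsilon_k+\alpha\varepsilon_k=\alpha(1-\alpha)\big(\|\vp^k\|^2-\|\vq_1^k\|^2\big).
\end{align}
Since $\bar\vu^{k+1}=(1-\alpha)\bar\vu^k+\alpha\vP\vw_1^k$, we have $\vp^{k+1}=(1-\alpha)\vp^k+(\vP\vw_1^{k+1}-\vP\vw_1^k)$. As $\vP$ is nonexpansive,
\begin{align}\label{prec}
\|\vp^{k+1}\|\le(1-\alpha)\|\vp^k\|+\alpha\|\vq_1^k\|.
\end{align}
By convexity, $\|\vp^{k+1}\|^2\le(1-\alpha)\|\vp^k\|^2+\alpha\|\vq_1^k\|^2$. The right-hand side of \eqref{epsrec} is therefore at most $(1-\alpha)(\|\vp^k\|^2-\|\vp^{k+1}\|^2)$. Summing, and using $\varepsilon_0=0$ and $\vp^0=\vq_2^0$, proves \eqref{key1}.

\emph{Step 3: the averages follow the other iteration.} We have
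\[
\bar\vu^{k+1}-\vw_2^{k+1}=(1-\alpha)(\bar\vu^k-\vw_2^k)+\alpha(\vP\vw_1^k-\vP\vQ\vw_2^k).
\]
The second vector in this convex combination minus the first equals $\vp^k-\vq_2^k$. Consequently,
\begin{align*}
\|\bar\vu^{k+1}-\vw_2^{k+1}\|^2+\alpha(1-\alpha)\|\vp^k-\vq_2^k\|^2
&=(1-\alpha)\|\bar\vu^k-\vw_2^k\|^2+\alpha\|\vP\vw_1^k-\vP\vQ\vw_2^k\|^2\\
&\le\|\bar\vu^k-\vw_2^k\|^2+\alpha\delta^2\varepsilon_k,
\end{align*}
where we used the nonexpansiveness of $\vP$ and \eqref{enl} with $\vv=\vw_2^k$. Since $\bar\vu^0=\vw_2^0$, summation gives
\[
\|\bar\vu^k-\vw_2^k\|^2+\alpha(1-\alpha)\sum_{j<k}\|\vp^j-\vq_2^j\|^2\le\alpha\delta^2\sum_{j<k}\varepsilon_j .
\]
By \eqref{enl} once more, the left-hand side of \eqref{key2} is at most $\delta^2(\varepsilon_k+\alpha\sum_{j<k}\varepsilon_j)$. Now apply \eqref{key1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{half}, the initialization of Algorithm~\ref{alg1} is admissible and $\vw_1^0=\vQ\vw_2^0$. By Lemma~\ref{lem:state}, Lemma~\ref{lem:key} applies with $\alpha=\frac12$, and $\|\vq_i^k\|=2r_i(k)$.

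\emph{Part 1.} The second inequality in \eqref{main1} follows from \eqref{key2}. For the first, \eqref{half} gives
\[
\vw_1^k-\vQ\vw_2^k=(\vA\vx_1^k-\vA\vx_2^{k+1})+\lambda(\vz_2^{k+1/2}-\vz_1^k).
\]
The two terms have a nonnegative inner product because $\partial F$ is monotone.

To prove \eqref{main2}, let $\vw':=\vP\vQ\vw_2^k=2\vw_2^{k+1}-\vw_2^k$. By \eqref{yform} and \eqref{main1},
\[
\|\vB\vy_1^{k+1}-\vb-\prox_{\lambda G}(\vw')\|\le\|\vP\vw_1^k-\vP\vQ\vw_2^k\|\le\sqrt2\,\delta r .
\]
By \eqref{yform} and $\prox_{\lambda G}=\frac12(\vI-\vQ)$,
\[
\prox_{\lambda G}(\vw')-(2\vB\vy_2^{k+1}-\vB\vy_2^k-\vb)=\vQ\vw_2^{k+1}-\tfrac12(\vQ\vw'+\vQ\vw_2^k).
\]
Apply \eqref{delta} with $\pi=\frac12[\vw']+\frac12[\vw_2^k]$ and $\vv=\vw_2^{k+1}=\EE_\pi\vu$. Since $\varepsilon(\pi)\le\Var_\pi(\vu)=r_2(k)^2\le r^2$, the last vector has norm at most $\delta r$. The triangle inequality gives \eqref{main2}.

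\emph{Part 2.} Let $h_k:=\frac12\|\vp^k\|-r_1(k)$. Then
\begin{align}\label{split}
|r_2(k)-r_1(k)|\le\tfrac12\|\vp^k-\vq_2^k\|+|h_k|,
\end{align}
and \eqref{key2} and \eqref{key1} give
\[
\sum_k\tfrac14\|\vp^k-\vq_2^k\|^2\le2r^2,\qquad\sum_k\varepsilon_k\le4r^2.
\]
We bound the negative and the positive $h_k$ separately.

Taking $\vv=\vP\vw_1^k$ in \eqref{enl} gives $\|\vq_1^k\|^2\le\|\vp^k\|^2+\varepsilon_k$. If $h_k<0$, then
\[
4h_k^2=(\|\vq_1^k\|-\|\vp^k\|)^2\le\|\vq_1^k\|^2-\|\vp^k\|^2\le\varepsilon_k.
\]
These indices contribute at most $r^2$ to $\sum h_k^2$.

Next let $\beta_0:=r-r_1(0)$ and $\beta_j:=r_1(j-1)-r_1(j)$ for $j\ge1$. We have $\beta_0\ge0$ because $\vq_1^0=\vQ(\vP\vQ\vw_2^0)-\vQ\vw_2^0$. Thus all $\beta_j$ are nonnegative, and $\sum\beta_j\le r$. Moreover $h_0=\beta_0$, and \eqref{prec} gives $h_{k+1}\le\frac12h_k+\beta_{k+1}$. Hence $h_k\le\sum_{j\le k}2^{j-k}\beta_j$. By Young's convolution inequality, the positive $h_k$ contribute at most $r^2\sum_{j\ge0}4^{-j}=\frac43r^2$.

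So $\sum h_k^2\le\frac73r^2$. By \eqref{split}, the $\ell_2$ norm of the sequence $r_2-r_1$ is at most $(\sqrt2+\sqrt{7/3})\,r\le3r$.
\end{proof}

\begin{remark}
The theorem can be applied from any iteration $n\ge1$ of an arbitrary run of Algorithm~\ref{alg2}. If Algorithm~\ref{alg1} is started from $(\vx_2^{n+1},\vz_2^{n+1/2})$, it follows that run forever with error at most $\sqrt2\,\delta\,r_2(n)$. When a saddle point exists, $r_2(n)=o(n^{-1/2})$ \cite{DY}.
\end{remark}

\subsection{Primal-dual equivalence for different orders}
The dual of \eqref{P1} is to minimize $F^*(-\vu)+G^*(-\vv)$ subject to $\vu=\vv$, where $^*$ denotes the convex conjugate. ADM on this problem, with $G^*$ treated first, is
\begin{subequations}\label{dual}
\begin{align}
\vv_3^{k+1}&=\argmin_\vv\ G^*(-\vv)+\tfrac\lambda2\|\vu_3^k-\vv+\lambda^{-1}\vz_3^k\|^2,\\
\vu_3^{k+1}&=\argmin_\vu\ F^*(-\vu)+\tfrac\lambda2\|\vu-\vv_3^{k+1}+\lambda^{-1}\vz_3^k\|^2,\\
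\vz_3^{k+1}&=\vz_3^k+\lambda(\vu_3^{k+1}-\vv_3^{k+1}).
\end{align}
\end{subequations}
By \cite[Theorem 1]{YY}, if $\vz_3^k=\vA\vx_1^k$ and $\vu_3^k=\vz_1^k$ hold at $k=0$, they hold for all $k$. Substituting them into \eqref{main1} extends the primal-dual equivalence to algorithms with opposite orders.

\begin{corollary}
Let Algorithm~\ref{alg2} have an admissible initialization, and start \eqref{dual} from $\vz_3^0=\vA\vx_2^1$ and $\vu_3^0=\vz_2^{1/2}$. Then, for all $k\ge0$,
\[
\|\vz_3^k-\vA\vx_2^{k+1}\|^2+\lambda^2\|\vu_3^k-\vz_2^{k+1/2}\|^2\le2\,\delta(G)^2\,r_2(0)^2.
\]
\end{corollary}

Yan and Yin list twelve ways to apply ADM to the minimization of $u(\vx)+v(\vC\vx)$. Their results sort these into five classes in general, and into three if $u$ or $v$ is quadratic. Up to the error of one step, the reduction to three classes no longer needs a quadratic function.

\subsection{Example: sharpness of the bound}
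\begin{proposition}
\begin{enumerate}
\item For every $\theta\in[0,1]$ there is a scalar problem with a saddle point and $\delta(G)=\theta$, and an initialization as in Theorem~\ref{thm:main} with $r=1$, for which the left-hand side of \eqref{main1} equals $\theta^2$ at $k=1$. For $\theta=1$ it equals $1$ at every $k\ge1$.
\item Fix $g$, $\vB$, $\vb$, and $\lambda$. The identities \eqref{YYmap} hold for all $f$, $\vA$, and all initializations as in Theorem~\ref{thm:main} if and only if $\delta(G)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1.} Take $\vA=\vB=\lambda=1$ and $\vb=0$. Let $f$ be the indicator function of the point $(\theta-1)/2$. For $\theta<1$ let
\[
g(y)=\frac\sigma2\max\{y,0\}^2+\frac1{2\sigma}\min\{y,0\}^2,\qquad\sigma=\frac{1+\theta}{1-\theta},
\]
and for $\theta=1$ let $g$ be the indicator function of $(-\infty,0]$. Then $\vP w=w+1-\theta$ and $\vQ w=\theta|w|$. The point $1$ is fixed by $\vP\vQ$, so a saddle point exists. Proposition~\ref{prop:delta} gives $\delta(G)\le\theta$, and \eqref{delta} with $\pi=\frac12[-1]+\frac12[1]$ and $\vv=0$ gives $\delta(G)\ge\theta$.

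Start from $w_2^0=-1$. Then $w_2^1=0$, $r=1$, and $w_1^0=w_1^1=\theta$. Thus $w_1^1-\vQ w_2^1=\theta$. The $x$-iterates are constant, so $|z_1^1-z_2^{3/2}|=\theta$. For $\theta=1$, the points $w_2^1=0$ and $w_1^1=1$ are fixed by $\vT_2$ and $\vT_1$, respectively, so the error persists.

\emph{Part 2.} Sufficiency is \cite[Theorem 3]{YY}, or \eqref{main1}. If $\delta(G)>0$, then $\vQ$ is continuous and not affine, so $\vQ(\frac{\vv+\vv'}2)\ne\frac12(\vQ\vv+\vQ\vv')$ for some $\vv,\vv'$. Take $\cH_1=\cG$, $\vA=\vI$, and $f(\vx)=(2\lambda)^{-1}\|\vx+\vv'\|^2$. Then $\vP$ is the constant $\vv'$. From $\vw_2^0=\vv$ we get $\vw_2^1=\frac12(\vv+\vv')$ and $\vw_1^1=\frac12(\vQ\vv+\vQ\vv')\ne\vQ\vw_2^1$.
\end{proof}

\subsection{Example: finite termination in only one order}\label{sec:finite}
Consider the scalar problem
\[
\Min_{x\le0,\ y}\ \tfrac12\min\{y,0\}^2\qquad\st\ x+y=0,
\]
where $f$ is the indicator function of $(-\infty,0]$, and let $\lambda=1$. Here $\vP w=|w|$ and $\vQ w=-\max\{w,0\}$, so
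\[
\vT_1w=\min\{w,0\},\qquad\vT_2w=\max\{w,w/2\}.
\]
Algorithm~\ref{alg1} reaches a fixed point in one iteration from every admissible start. Algorithm~\ref{alg2}, started from $(y_2^0,z_2^0)=(-1,1)$, produces $y_2^k=-2^{-k}$ and never reaches a solution. Hence no choice of map between the two algorithms can preserve iteration counts exactly on all convex problems.

\section{Equivalence of convergence rates}\label{sec:rates}
In this section we fix one problem and assume that it has a saddle point, that is, $-\vz\in\partial F(-\vt)\cap\partial G(\vt)$ for some $(\vt,\vz)$. By Lemma~\ref{lem:state}, the fixed points of $\vT_2$ are the states $\vt-\lambda\vz$ of such pairs. As observed in \cite{BM}, $\vQ$ maps $\Fix\vT_2=\Fix\vP\vQ$ onto $\Fix\vT_1=\Fix\vQ\vP$, with inverse $\vP$. Put
\[
d_i(\vw):=\dist(\vw,\Fix\vT_i),\qquad\res_i(\vw):=\|\vT_i\vw-\vw\|.
\]
Since $\vT_i$ is firmly nonexpansive, we have the standard estimates
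\begin{align}\label{fejer}
d_i(\vT_i\vw)^2+\res_i(\vw)^2\le d_i(\vw)^2,\qquad\res_i(\vT_i^m\vw)\le\frac{d_i(\vw)}{\sqrt{m+1}}.
\end{align}
The second follows by summing the first, because the residuals are nonincreasing.

Fix $\vw_2^*\in\Fix\vT_2$, $\vw_1^*:=\vQ\vw_2^*$, and $\rho>0$. Let $\Omega_i$ be the closed ball with center $\vw_i^*$ and radius $\rho$. Then $\vT_i\Omega_i\subseteq\Omega_i$, $\vQ\Omega_2\subseteq\Omega_1$, and $\vP\Omega_1\subseteq\Omega_2$. The worst-case errors of Algorithm $i$ on this problem are
\[
D_i(k):=\sup_{\vw\in\Omega_i}d_i(\vT_i^k\vw),\qquad R_i(k):=\sup_{\vw\in\Omega_i}\res_i(\vT_i^k\vw).
\]
By \eqref{fejer}, $D_i(k)\le\rho$ and $R_i(k)\le\rho/\sqrt{k+1}$. The setting is symmetric, so every statement in this section remains true when the indices $1,2$ and the mappings $\vP,\vQ$ are exchanged.

\begin{lemma}\label{lem:transfer}
For all $\vw\in\cG$, $k\ge0$, and $m\ge1$,
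\begin{align}
d_2(\vT_2^k\vw)&\le d_1(\vT_1^k\vQ\vw)+4\res_2(\vw),\label{tr1}\\
\res_2(\vT_2^{k+m}\vw)&\le\res_1(\vT_1^k\vQ\vw)+3\res_2(\vw)/\sqrt m.\label{tr2}
\end{align}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\vw_2^0=\vw$, so that $r=\res_2(\vw)$. Since $\vP$ is nonexpansive and maps $\Fix\vT_1$ into $\Fix\vT_2$, \eqref{main1} gives
\[
d_2(\vw_2^k)\le\|\vw_2^k-\vP\vQ\vw_2^k\|+d_1(\vQ\vw_2^k)\le2r+\sqrt2\,r+d_1(\vw_1^k).
\]
This proves \eqref{tr1}. For $k\le j<k+m$, monotonicity of the residuals gives $r_2(j)-r_1(j)\ge r_2(k+m)-r_1(k)$. If the right-hand side is positive, \eqref{main3} bounds it by $3r/\sqrt m$. This proves \eqref{tr2}.
\end{proof}

\begin{theorem}[Equivalence of iteration counts and sublinear rates]\label{thm:sub}
Let $(W_1,W_2)$ be either $(D_1,D_2)$ or $(R_1,R_2)$.
\begin{enumerate}
\item For all $k,n\ge0$ and $m\ge1$,
\begin{align}\label{rec}
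W_2(k+m+n)\le W_1(k)+\frac{4}{\sqrt m}\,W_2(n).
\end{align}
\item Let $N_i(\epsilon):=\inf\{k:W_i(k)\le\epsilon\}$. For all $\epsilon,\eta>0$,
\[
N_2(\epsilon+\eta)\le N_1(\epsilon)+\begin{cases}\lceil16\rho^2/\eta^2\rceil&\text{for the distances }D_i,\\ 2\lceil4\rho/\eta\rceil&\text{for the residuals }R_i.\end{cases}
\]
\item Let $\varphi(k)=k^{-a}(\log k)^{a'}$ with $a\ge0$ and $a'\in\mathbb R$. Then
\[
\limsup_{k\to\infty}\frac{W_1(k)}{\varphi(k)}=\limsup_{k\to\infty}\frac{W_2(k)}{\varphi(k)}\quad\text{in }[0,\infty].
\]
If this value is finite, the two lower limits are equal as well.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Let $\vw\in\Omega_2$. For the residuals, apply \eqref{tr2} at the point $\vT_2^n\vw$. For the distances, apply \eqref{tr1} at the point $\vT_2^{n+m}\vw$, whose residual is at most $D_2(n)/\sqrt m$ by \eqref{fejer}. In both cases $\vQ$ maps the point into $\Omega_1$. Take the supremum over $\vw$.

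\emph{Part 2.} For the distances, use \eqref{rec} with $n=0$ and $m=\lceil16\rho^2/\eta^2\rceil$. For the residuals, use $n=m=\lceil4\rho/\eta\rceil$ and $R_2(m)\le\rho/\sqrt m$.

\emph{Part 3.} Put $\psi_i:=W_i/\varphi$ on $k\ge2$, and suppose that $c:=\limsup\psi_1$ is finite. Fix $\eta\in(0,\frac12)$. For large $N$, apply \eqref{rec} with $n=m=\lfloor\eta N\rfloor$ and $k=N-2n$:
\begin{align}\label{boot}
\psi_2(N)\le\frac{\varphi(N-2n)}{\varphi(N)}\,\psi_1(N-2n)+\frac{4\varphi(n)}{\sqrt n\,\varphi(N)}\,\psi_2(n).
\end{align}
The upper limit of the first term is at most $(1-2\eta)^{-a}c$. The coefficient of $\psi_2(n)$ tends to zero, since $\varphi(n)/\varphi(N)\to\eta^{-a}$. So there is a constant $C$ such that, for all large $N$, we have $2\le n<N$ and $\psi_2(N)\le C+\frac12\psi_2(n)$. By induction, $\psi_2$ is bounded.

The last term in \eqref{boot} therefore tends to zero, and $\limsup\psi_2\le(1-2\eta)^{-a}c$. Letting $\eta\to0$ gives $\limsup\psi_2\le\limsup\psi_1$. This inequality is trivial if $c=\infty$, and its reverse follows by symmetry.

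Finally, suppose that $\psi_1$ and $\psi_2$ are bounded. Let $k\to\infty$ along a subsequence on which $\psi_1(k)\to\liminf\psi_1$, and take $n=m=\lfloor\eta k\rfloor$ and $N=k+2n$. Inequality \eqref{boot} holds for these indices too, and it gives $\liminf\psi_2\le(1+2\eta)^a\liminf\psi_1$. Let $\eta\to0$ and use symmetry again.
\end{proof}

The additive terms in Part 2 do not depend on the problem. For the residuals, the additive term has order $\rho/\eta$, whereas the general bound on $N_i(\epsilon)$ from \eqref{fejer} has order $\rho^2/\epsilon^2$.

\begin{theorem}[Equivalence of linear rates to first order]\label{thm:lin}
Let $M\ge1$ and $\tau\ge1$, and suppose that $d_1(\vT_1^k\vw)\le Me^{-k/\tau}d_1(\vw)$ for all $\vw\in\Omega_1$ and $k\ge0$. For any integer $m\ge1$, put
\[
\gamma:=\frac1m\log\big(M+6\tau^{-1/2}e^{m/\tau}\big).
\]
Then, for all $\vw\in\Omega_2$ and $k\ge0$,
\begin{align}\label{lin}
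d_2(\vT_2^k\vw)\le e^{m/\tau}\,e^{-k(1/\tau-\gamma)}\,d_2(\vw).
\end{align}
In particular, if $M=1$, then
\begin{align}\label{lin1}
d_2(\vT_2^k\vw)\le e\cdot\exp\Big(-\frac k\tau\Big(1-\frac{20}{\sqrt\tau}\Big)\Big)\,d_2(\vw).
\end{align}
\end{theorem}

\begin{proof}
We claim that for every $\vw\in\Omega_2$ there is $j\in\{1,m\}$ with
\[
d_2(\vT_2^j\vw)\le e^{-j(1/\tau-\gamma)}d_2(\vw).
\]
If $\res_2(\vw)^2\ge\frac2\tau d_2(\vw)^2$, then \eqref{fejer} gives
\[
d_2(\vT_2\vw)^2\le(1-2/\tau)\,d_2(\vw)^2\le e^{-2/\tau}d_2(\vw)^2,
\]
and $j=1$ works because $\gamma>0$. Otherwise, \eqref{tr1} and $d_1(\vQ\vw)\le d_2(\vw)$ give
\[
d_2(\vT_2^m\vw)\le\big(Me^{-m/\tau}+4\sqrt{2/\tau}\big)d_2(\vw)\le e^{-m/\tau}e^{m\gamma}d_2(\vw),
\]
and $j=m$ works.

Applying the claim repeatedly, we find an integer $k'\ge0$ with $k-m<k'\le k$ and $d_2(\vT_2^{k'}\vw)\le e^{-k'/\tau+k'\gamma}d_2(\vw)$. The distances are nonincreasing, so \eqref{lin} follows.

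For $M=1$, take $m=\lfloor\tau\rfloor$. Then $s:=m/\tau\in[\frac12,1]$, and
\[
\gamma\le6\tau^{-3/2}e^s/s\le12\sqrt e\,\tau^{-3/2}\le20\tau^{-3/2}.
\]
This gives \eqref{lin1}.
\end{proof}

\begin{remark}
For fixed $M$ and $m=\lceil K\tau\rceil$, the relative loss $\tau\gamma$ in the exponent tends to $(\log M)/K$ as $\tau\to\infty$, and $K$ is arbitrary. Thus the theorem is informative for slowly converging problems, for every fixed prefactor $M$. For small $\tau$ the rates can differ, as section~\ref{sec:finite} shows. A transfer through error bounds alone would lose much more: the hypothesis gives an error bound with constant $O(\tau)$, from which \eqref{fejer} returns only a rate of the form $1-c/\tau^2$.
\end{remark}

\section{Equivalence of RPRS for different orders}\label{sec:rprs}
Lemma~\ref{lem:key} uses only nonexpansiveness, so it also covers monotone inclusions and relaxation. Let $\mathcal A$ and $\mathcal B$ be maximal monotone operators on $\cG$. In this section, in place of \eqref{PQ}, let
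\[
\vP:=2(\vI+\lambda\mathcal A)^{-1}-\vI,\qquad\vQ:=2(\vI+\lambda\mathcal B)^{-1}-\vI .
\]
For $\alpha\in(0,1]$, the two RPRS operators for the inclusion $0\in\mathcal A\vx+\mathcal B\vx$ are
\[
\vT_{1,\alpha}:=(1-\alpha)\vI+\alpha\vQ\vP,\qquad\vT_{2,\alpha}:=(1-\alpha)\vI+\alpha\vP\vQ.
\]

\begin{theorem}[Equivalence of the two orders of RPRS]
For every $\vw\in\cG$,
\[
\sup_{k\ge0}\big\|\vT_{1,\alpha}^k\vQ\vw-\vQ\vT_{2,\alpha}^k\vw\big\|\le\delta(\vQ)\sqrt{1-\alpha}\,\|\vP\vQ\vw-\vw\|.
\]
\end{theorem}
\begin{proof}
Both $\vP$ and $\vQ$ are nonexpansive. Apply \eqref{key2} with $\vw_2^0=\vw$.
\end{proof}

The bound vanishes in the two cases where an exact identity was known: for $\alpha=1$, where the identity is immediate, and for an affine relation $\mathcal B$, which for $\alpha=\frac12$ is the result of \cite{BM}.

\section{Application: robust principal component analysis}\label{sec:app}
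Principal component pursuit \cite{CLMW} splits a data matrix $\vM$ into a low-rank part and a sparse part by solving
\[
\Min_{\vX,\vY}\ \|\vX\|_*+\mu\|\vY\|_1\qquad\st\ \vX+\vY=\vM,
\]
where $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\mu>0$. Neither proximal mapping is affine, so the order equivalences of \cite{YY,BM} do not apply. Let $\mathcal D_\lambda$ denote soft thresholding of the singular values at level $\lambda$, and let $\mathcal S_{\lambda\mu}$ denote entrywise soft thresholding at level $\lambda\mu$.
\begin{enumerate}
\item Algorithm~\ref{alg1} updates the sparse part first:
\[
\vY_1^{k+1}=\mathcal S_{\lambda\mu}(\vM-\vX_1^k-\lambda\vZ_1^k),\qquad\vX_1^{k+1}=\mathcal D_\lambda(\vM-\vY_1^{k+1}-\lambda\vZ_1^k).
\]
\item Algorithm~\ref{alg2} updates the low-rank part first:
\[
\vX_2^{k+1}=\mathcal D_\lambda(\vM-\vY_2^k-\lambda\vZ_2^k),\qquad\vY_2^{k+1}=\mathcal S_{\lambda\mu}(\vM-\vX_2^{k+1}-\lambda\vZ_2^k).
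\]
\end{enumerate}
Both then set $\vZ_i^{k+1}=\vZ_i^k+\lambda^{-1}(\vX_i^{k+1}+\vY_i^{k+1}-\vM)$.

\begin{corollary}
Let $\vY_2^0=\vZ_2^0=0$, $\vX_1^0=\mathcal D_\lambda(\vM)$, and $\vZ_1^0=\lambda^{-1}(\mathcal D_\lambda(\vM)-\vM)$. If $\sigma_j$ are the singular values of $\vM$, then for all $k\ge0$,
\[
\|\vX_1^k-\vX_2^{k+1}\|_F^2\le2\sum_j\min\{\sigma_j,\lambda\}^2\le2\lambda^2\rank\vM .
\]
\end{corollary}
\begin{proof}
The initialization of Algorithm~\ref{alg2} is admissible because $0$ minimizes $\|\cdot\|_1$. It gives $\vX_2^1=\mathcal D_\lambda(\vM)$, $\vZ_2^{1/2}=\vZ_1^0$, and $r^2=\|\mathcal D_\lambda(\vM)-\vM\|_F^2=\sum_j\min\{\sigma_j,\lambda\}^2$. Apply \eqref{main1}.
\end{proof}

The last bound depends neither on the number of iterations, nor on $\mu$, nor on the size of the entries of $\vM$.

\end{document}
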